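# A one-product proof for robust mean estimation by the median of distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the deviation bound of Depersin and Lecué for two estimators that minimize the median distance to the block means, under a second moment assumption and in the presence of outliers. Its only concentration argument is one application of Markov's inequality to a product. For the search over the whole space, we obtain the announced constant 8. For the search over the block means, we obtain 9, and we show that the announced constant 8 is false, as is 8.9.

**Keywords:** Robust mean estimation, median-of-means, Markov's inequality.

## 1. Introduction

Let $X$ be a random vector in a real Hilbert space $H$, with mean $\mu$ and covariance operator $\Sigma$ of finite trace. We want to recover $\mu$ from observations $X_1,\dots,X_N$, which may be heavy-tailed and some of which may be arbitrary. Median-of-means procedures average the data over $K$ blocks and then select a point that is central among these averages. The target accuracy is a multiple of
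$$r=\sqrt{\frac{\mathrm{Tr}(\Sigma)K}{N}}.$$

Three lines of earlier work are relevant here:

- Selecting the block mean whose median distance to the block means is smallest. The idea comes from Nemirovsky and Yudin (1983), and the simplest analysis we know is in Hsu and Sabato (2016, Section 3.2). Chebyshev's inequality puts each block mean in a ball around $\mu$ with constant probability. Hoeffding's inequality then puts a majority in that ball, and intersecting two majorities bounds the error by three times its radius.

- Searching over the whole space. One may use the geometric median, as in Minsker (2015), or the center of the smallest ball holding a majority. For the latter, the same scheme gives twice the radius; see Lugosi and Mendelson (2019, Section 3.2) and Bartl et al. (2025, Section 8).

- Deriving exponential bounds from a second moment through products of quadratic factors. This is how Catoni (2012) analyzes his M-estimator.

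We apply the device of the third line to the estimators of the first two. The setting is that of Depersin and Lecué, cited below as [DL].

**Assumption 1** *The set $\{1,\dots,N\}$ is split into two deterministic sets $\mathcal I$ and $\mathcal O$. The vectors $X_i$, $i\in\mathcal I$, are independent, have mean $\mu$ and satisfy $\mathbb E\|X_i-\mu\|_2^2\le \mathrm{Tr}(\Sigma)$. The vectors $X_i$, $i\in\mathcal O$, are arbitrary.*

Section 2 recalls the estimators and the statement of [DL], in which one constant has to be corrected. Section 3 contains the whole proof. Section 4 shows that the correction is necessary.

**Notations:** We write $|A|$ for the size of a set $A$. As in [DL], $\mathrm{Med}\{a_1,\dots,a_K\}$ is the $\lceil K/2\rceil$-th smallest of the $a_k$. At least $K/2$ of the $a_k$ lie on each side of the median, ties included. In particular, an interval containing more than $K/2$ of them contains the median.

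## 2. Two estimators based on the median of distances

Split the indices into blocks $B_1,\dots,B_K$ of size $N/K$, without looking at the data. If observations are discarded to make the sizes equal, $N$ is the number that remain. Set
$$\bar X_k=\frac KN\sum_{i\in B_k}X_i,\qquad M(a)=\mathrm{Med}\{\|a-\bar X_k\|_2:1\le k\le K\}.$$
The two estimators are any minimizers
$$\hat\mu_K^{(0)}\in\operatorname*{argmin}_{a\in H}M(a),\qquad \hat\mu_K^{(1)}\in\operatorname*{argmin}_{a\in\{\bar X_1,\dots,\bar X_K\}}M(a).$$

Theorem 1 of [DL] states that, for $K\in[8|\mathcal O|/3,N]$, both estimators are within $8r$ of $\mu$ with probability at least $1-2^{-K/8+6}$. The argument given there bounds the error by $3R_\epsilon$ with $R_\epsilon=8r$, so the bound it establishes is $24r$.

We prove the stated bound $8r$ for $\hat\mu_K^{(0)}$. For $\hat\mu_K^{(1)}$ the stated bound is false, and we prove it with the best possible integer constant, which is 9. The assumptions and the range of $K$ are unchanged, and the factor $2^6$ is removed from the failure probability.

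## 3. Statistical guarantee from a single product

**Theorem 1** *Suppose that Assumption 1 holds and that $8|\mathcal O|/3\le K\le N$. Then, with probability at least $1-2^{-K/8}$,*
$$\big\|\hat\mu_K^{(0)}-\mu\big\|_2\le 8\sqrt{\frac{\mathrm{Tr}(\Sigma)K}{N}}\quad\text{and}\quad\big\|\hat\mu_K^{(1)}-\mu\big\|_2\le 9\sqrt{\frac{\mathrm{Tr}(\Sigma)K}{N}}.$$

**Proof.** Let $\mathcal K$ index the blocks that do not meet $\mathcal O$, and let $m=|\mathcal K|\ge 5K/8$. The $\bar X_k$, $k\in\mathcal K$, are independent and satisfy $\mathbb E\|\bar X_k-\mu\|_2^2\le r^2$. If $r=0$, then $M(a)=\|a-\mu\|_2$ almost surely and we are done. Otherwise, translate and rescale so that $\mu=0$ and $r=1$.

The product below has expectation at most $(6/5)^m\le 2.49^{m/5}$. By Markov's inequality, with probability at least $1-2^{-m/5}\ge1-2^{-K/8}$,
$$W:=\prod_{k\in\mathcal K}\Big(1+\frac{\|\bar X_k\|_2^2}{5}\Big)<4.98^{m/5}.\tag{1}$$
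We work on this event.

*The bound for $\hat\mu_K^{(1)}$.* Among the norms $\|\bar X_k\|_2$, $k\in\mathcal K$, let $t=\|\bar X_{k_0}\|_2$ be the smallest and $u$ the $\lceil m/5\rceil$-th largest. More than $4m/5\ge K/2$ block means have norm at most $u$. Their distances to any point $a$ are within $u$ of $\|a\|_2$, so
$$\big|M(a)-\|a\|_2\big|\le u\quad\text{for all }a\in H.\tag{2}$$
Either estimator $\hat\mu$ therefore satisfies
$$\|\hat\mu\|_2\le M(\hat\mu)+u\le M(\bar X_{k_0})+u\le 2u+t.\tag{3}$$
All the norms in (1) are at least $t$, and at least a fifth of them are at least $u$. Hence
$$4.98>\Big(1+\frac{u^2}5\Big)\Big(1+\frac{t^2}5\Big)^4\ge\Big(1+\frac{u^2}5\Big)\Big(1+\frac{4t^2}5\Big)\ge\frac{15}{16}+\frac{(2u+t)^2}{20},\tag{4}$$
where the last two expressions differ by $3t^2/4+(2ut/5-1/4)^2$. This gives $2u+t<9$.

*The bound for $\hat\mu_K^{(0)}$.* Write $a=\hat\mu_K^{(0)}$ and $\rho=M(a)$, and suppose that $\|a\|_2>8$. Since $u<4.5$, (2) gives $3.5<\rho\le M(0)<4.5$. Let $e=a/\|a\|_2$ and
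$$S=\{k\in\mathcal K:\|\bar X_k-a\|_2\le\rho\},\qquad T=\{k\in\mathcal K:\|\bar X_k-e\|_2\ge\rho\}.$$
As $M(a)=\rho\le M(e)$, each set has at least $K/2-(K-m)\ge m/5$ elements.

If $k\in S\cup T$, the triangle inequality gives $\|\bar X_k\|_2>2.5$, so its factor in $W$ exceeds $2.25>\sqrt5$. If $k\in S\cap T$, squaring $\|\bar X_k-a\|_2\le\|\bar X_k-e\|_2$ gives $\langle\bar X_k,e\rangle\ge(\|a\|_2+1)/2>4.5$, so its factor exceeds $5$. Thus $W\ge5^{(|S|+|T|)/2}\ge5^{m/5}$, contradicting (1). ■

To recover what the earlier arguments give, one can stop at (3). Indeed, (1) immediately implies $t\le u<\sqrt{20}$, so both errors are below $14r$, compared with the $24r$ proved in [DL]. This takes no per-block tail bound, no binomial estimate and no Hoeffding inequality. Everything after (3) serves only to lower 14 to 9 and 8.

Inequalities (2) and (3) are a compact form of the majority argument of Nemirovsky and Yudin (1983) and Hsu and Sabato (2016). The change lies in (1). Since $1+x^2/5\ge5^{I(x^2\ge20)}$, the product $W$ dominates the exponential that Chernoff's method would use to count the distant block means. It also records how distant they are, and this is why the same event yields the finer constants.

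**Remark 1** *The constant 8 does hold for $\hat\mu_K^{(1)}$ after either of two small changes.*

*(i) It holds with probability at least $1-2^{-K/11}$. Replace $4.98$ by $4.13$ in (1) and (4). Then $2u+t<8$, and the failure probability is at most $(2.49/4.13)^{K/8}\le2^{-K/11}$.*

*(ii) It holds with probability at least $1-2^{-K/8}$ if $K\ge3|\mathcal O|$. In this case $3m/4\ge K/2$, so (2) and (3) remain true when $u$ is the $\lceil m/4\rceil$-th largest norm. By (1), $1+(u^2+3t^2)/5\le W^{4/m}<3.8$. The Cauchy–Schwarz inequality then gives $(2u+t)^2\le\frac{13}3(u^2+3t^2)<64$.*

## 4. A lower bound on the constant for $\hat\mu_K^{(1)}$

The next result is not used in the proof of Theorem 1. It shows that the constant 9 is almost optimal, even on the real line.

**Theorem 2** *Let $n\ge1$, $H=\mathbb R$, $N=K=8n$ and $|\mathcal O|=3n$. There are data satisfying Assumption 1 for which*
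$$\mathbb P\Big(\big|\hat\mu_K^{(1)}-\mu\big|>8.9\,r\Big)\ge\frac{0.501^n}{20(5n+1)}.$$
*For large $n$, the right-hand side exceeds $2^{-K/8+6}=64\cdot2^{-n}$.*

**Proof.** Let the $5n$ informative data be independent, equal to $94$ with probability $p=5/99$ and to $-5$ otherwise. Then $\mu=0$ and $r^2=470$. Since $8.9^2\cdot470<193^2$, we can choose $8.9r<b<b'<193$. Place one outlier at $b$ and the other $3n-1$ at $b'$.

Let $E$ be the event that exactly $n+1$ informative data equal $94$. On $E$, the points $-5$, $94$, $b$, $b'$ have multiplicities $4n-1$, $n+1$, $1$, $3n-1$. The blocks are singletons and $M(a)$ is the $4n$-th smallest distance from $a$ to the data, so
$$M(-5)=99,\qquad M(94)=M(b')=b'-94,\qquad M(b)=b-94.$$
The last value is strictly the smallest. Hence $\hat\mu_K^{(1)}=b>8.9r$ on $E$.

It remains to bound $\mathbb P(E)$ from below. The law $\mathrm{Bin}(5n,1/5)$ has its mode at $n$, so $\binom{5n}{n}(1/5)^n(4/5)^{4n}\ge1/(5n+1)$. Therefore
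$$\mathbb P(E)=\frac{4n}{n+1}\cdot\frac p{1-p}\binom{5n}{n}p^n(1-p)^{4n}\ge\frac{\gamma^n}{20(5n+1)},$$
where
$$\gamma=5p\Big(\frac{5(1-p)}4\Big)^4=\frac{25}{99}\Big(\frac{235}{198}\Big)^4>0.501.\qquad■$$

At the confidence level of [DL], the optimal constant for $\hat\mu_K^{(1)}$ thus lies between 8.9 and 9.

The example also shows that the classical scheme cannot prove Theorem 1, whatever tail bound it uses. On $E$, a ball centered at $\mu$ needs radius $94>4.33r$ to hold half of the block means. Bounding the two errors by twice and three times such a radius cannot give constants below 8.6 and 12.9.

## References

Daniel Bartl, Gábor Lugosi, Roberto Imbuzeiro Oliveira, and Zoraida F. Rico. Robust, sub-Gaussian mean estimators in metric spaces. arXiv:2509.13606, 2025.

Olivier Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. Henri Poincaré Probab. Stat.*, 48(4):1148–1185, 2012.

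[DL] Jules Depersin and Guillaume Lecué. Fast and simple algorithms for robust mean estimation. Manuscript, ENSAE, CREST.

Daniel Hsu and Sivan Sabato. Loss minimization and parameter estimation with heavy tails. *J. Mach. Learn. Res.*, 17:1–40, 2016. arXiv:1307.1827.

Gábor Lugosi and Shahar Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. arXiv:1906.04280, 2019.

Stanislav Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 21(4):2308–2335, 2015.

A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. John Wiley & Sons, New York, 1983.
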